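\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\begin{document}

\title[Huffman compressed sampling]{Short proofs and a correction for adaptive compressed sampling via Huffman codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aldroubi, Wang and Zarringhalam state that their Huffman sampling vectors locate one nonzero component of an $s$-sparse vector in $\R^n$ at average cost at most $\log n+1$, and recover the vector at average cost at most $s\log n+2s$. They compute the cost by a recursion on the tree. We prove their inequality for this recursion in a few lines. The recursion is not the true expected cost, and we show that both statements fail for the true expected cost of the algorithms as written. However, if the same tree and sampling vectors are used in a single pass, a short halving argument bounds the true expected cost of recovery by $s\log(n/s)+2s$.
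\end{abstract}

\maketitle

\section{Introduction}

Suppose that an unknown $x\in\R^n$ has at most $s$ nonzero components and is drawn from a known distribution. We wish to recover $x$ from few samples $\langle a,x\rangle$, where each $a\in\{0,1\}^n$ may depend on the samples already seen.

The classical approach is bisection, as in group testing \cite{DH93}. It locates a nonzero component with at most $\lceil\log n\rceil$ samples, but it ignores the distribution. Searches through hierarchies of sums are also used in adaptive sensing, see e.g.\ \cite{MN13}. Other approaches adapt the tree to the distribution. For independent components, group tests based on Huffman codes \cite{Huf52} are analyzed in \cite{LCHKJ14,KJP14}.

Aldroubi, Wang and Zarringhalam \cite{AWZ08} allow arbitrary dependence. They build a Huffman tree in which the weight of a set is the probability that it meets the support of $x$. Their main theorem (Theorem 3.6 there) bounds the average cost of locating one nonzero component by $\log n+1$, and their Corollary 3.7 deduces the bound $s\log n+2s$ for recovering $x$. The proof expresses the cost by a recursion and singles out a ``special node'' where the weights cross $1/2$. It then uses three lemmas, two inductions and a division into three cases. We know of no other proof. All our references to \cite{AWZ08} are to the arXiv version.

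The proof given here uses one invariant and the inequality $2\sqrt{uv}\le u+v$. A merge loses at most the difference between the two merged weights, and these differences telescope. Telescoping the differences between siblings is an idea from Gallager's bound on the redundancy of ordinary Huffman codes \cite{Gal78}.

The word ``average'' needs care. The recursion in \cite{AWZ08} uses unconditional probabilities at every node, although earlier samples carry information about $x$. Read as statements about the true expected number of samples, the theorem and its corollary are false, so in that reading no proof exists. We establish the following.
\begin{enumerate}
\item For the cost as computed in \cite{AWZ08}, the bound $\log n+1$ holds with no change of algorithm, hypotheses or constant (Theorem \ref{main}).
\item For the true expected cost, the bound $s\log n+2s$ holds, and improves to $s\log(n/s)+2s$, if the tree of \cite{AWZ08} is traversed once instead of being rebuilt for each component (Theorem \ref{all}). The bound $\log n+1$ for one component holds for a modified Huffman tree (Corollary \ref{one}).
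\item Without modification, both bounds fail for the true expected cost (Examples \ref{ex1} and \ref{ex2}).
\end{enumerate}
The closest antecedent we know for the estimate in (2) is \cite{GGGK15}, which gives logarithmic bounds on the cost of merging sets, either smallest first or level by level.

Section \ref{NP} fixes the notation. Sections \ref{tree} and \ref{vectors} recall the construction of \cite{AWZ08}. The two theorems are proved, independently of each other, in Sections \ref{first} and \ref{every}. The counterexamples are in Section \ref{ES} and are not used in the proofs.

\section{Notation and preliminaries}\label{NP}

\subsection{Sparse random vectors}
\begin{enumerate}
\item Put $[k]=\{1,\dots,k\}$ and $\Omega=[n]$. The signal $x$ is an instance of a random vector $X\in\R^n$ with support $S\subset\Omega$. We assume that $X$ is \emph{$s$-sparse}, that is, $|S|\le s$ almost surely, where $s\in[n]$.
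\item The \emph{weight} of $\Lambda\subset\Omega$ is $q_\Lambda=\Pr(S\cap\Lambda\ne\emptyset)\in[0,1]$. Clearly
\begin{equation}\label{sub}
\max\{q_A,q_B\}\le q_{A\cup B}\le q_A+q_B.
\end{equation}
\item Let $\chi_\Lambda$ be the indicator vector of $\Lambda$ and let $y_\Lambda=\langle\chi_\Lambda,x\rangle$. As in \cite{AWZ08}, we assume that nonzero components do not cancel: almost surely, $y_\Lambda\ne0$ whenever $\Lambda$ meets $S$.
\end{enumerate}

\subsection{Trees and other notations}
\begin{enumerate}
\item Each node of a tree is either a \emph{leaf} or an \emph{internal node} with two children. Its \emph{level} is its distance from the root.
\item Logarithms are to base $2$, and $|\Lambda|$ is the size of $\Lambda$.
\end{enumerate}

\section{Theory}

\subsection{Huffman tree}\label{tree}
Start with the partition of $\Omega$ into singletons. While it has more than one member, remove a lightest member $A$, then remove a lightest remaining member $B$, and insert $A\cup B$ as their parent, with weight $q_{A\cup B}$. We call this step a \emph{merge}. Here and below, ties may be broken in any way.

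\subsection{Huffman sampling vectors}\label{vectors}
For a node $\Lambda$ with children $A$ and $B$, put
\begin{align*}
\ell_A&=1+q_A\log|A|+(1-q_A)\log|B|,\\
\ell_B&=1+q_B\log|B|+(1-q_B)\log|A|.
\end{align*}
Name the children $\Lambda_1,\Lambda_2$ so that $\ell_{\Lambda_1}\le\ell_{\Lambda_2}$. The sampling vector at $\Lambda$ is $\chi_{\Lambda_1}$.

\subsection{Finding a nonzero component}\label{first}
If $x\neq0$, the following search from \cite{AWZ08} ends at an element of $S$.

\begin{algo}\label{alg1}
Start at $\Lambda=\Omega$. While $\Lambda$ is internal, sample $y_{\Lambda_1}$, and move to $\Lambda_1$ if $y_{\Lambda_1}\ne0$ and to $\Lambda_2$ otherwise.
\end{algo}

Its average cost is computed in \cite[(3.5)]{AWZ08} as $L_\Omega$, where
\begin{equation}\label{rec}
L_{\{i\}}=0,\qquad
L_\Lambda=1+q_{\Lambda_1}L_{\Lambda_1}+(1-q_{\Lambda_1})L_{\Lambda_2}.
\end{equation}

\begin{theorem}\label{main}
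For every distribution of $X$ we have $L_\Omega\le\log n+1$.
\end{theorem}

\begin{proof}
We show that, throughout the construction of the tree, every member $\Lambda$ of the current partition satisfies
\begin{equation}\label{inv}
L_\Lambda\le\log|\Lambda|+\mu,
\end{equation}
where $\mu$ is the least weight in that partition. This suffices because $\mu\le1$, and it is clear at the start.

Let the next merge form $\Lambda=A\cup B$, with $\mu=q_A\le q_B$. Afterwards all weights are at least $q_B$, so we need only show that $L_\Lambda\le\log|\Lambda|+q_B$. Put $\delta=q_B-q_A\in[0,1]$. By \eqref{rec}, and by \eqref{inv} for $A$ and $B$,
\begin{align*}
L_\Lambda&\le q_A+\ell_{\Lambda_1}\le q_A+\tfrac12(\ell_A+\ell_B)\\
&=q_B+(1-\delta)\log\bigl(2\sqrt{|A||B|}\bigr)+\delta\log|B|
\le q_B+\log|\Lambda|,
\end{align*}
since both $2\sqrt{|A||B|}$ and $|B|$ are at most $|A|+|B|=|\Lambda|$.
\end{proof}

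\begin{remark}
The number $L_\Omega$ is the expected length of the search when each sample is taken from a fresh independent copy of $X$. For a single signal, the chance of moving to $\Lambda_1$ must be conditioned on having reached $\Lambda$. From now on, \emph{expected} always refers to the true expectation for a single signal.
\end{remark}

\subsection{Finding all nonzero components}\label{every}
In \cite{AWZ08} the search is restarted for each component.

\begin{algo}\label{alg2}
Let $\omega$ be the set of indices found so far, initially empty. Build the tree and sampling vectors on $\Omega\setminus\omega$ from the weights
\[
q^\omega_\Lambda=\Pr(S\cap\Lambda\ne\emptyset\mid\omega\subset S).
\]
Run Algorithm \ref{alg1}, sample the component found, and add its index to $\omega$. Repeat until that component is zero or $|\omega|=s$.
\end{algo}

We keep the first tree and follow every nonzero branch. One sample serves both children of a node, by the subtraction familiar from coin weighing problems.

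\begin{algo}\label{alg3}
Sample $y_\Omega$. Working down from the root, at each internal node $\Lambda$ with $y_\Lambda\ne0$ sample $y_{\Lambda_1}$ and put $y_{\Lambda_2}=y_\Lambda-y_{\Lambda_1}$. Output $x_i=y_{\{i\}}$ at the leaves reached, and $x_i=0$ elsewhere.
\end{algo}

\begin{theorem}\label{all}
Algorithm \ref{alg3} recovers $x$ almost surely, and its expected number of samples is
\[
1+\sum_{\Lambda\ \mathrm{internal}}q_\Lambda\ \le\ s\lceil\log(n/s)\rceil+s\ <\ s\log(n/s)+2s.
\]
\end{theorem}

\begin{proof}
Almost surely, the nodes with $y_\Lambda\ne0$ are exactly those that meet $S$, and all of them are reached. This gives the recovery and the formula for the expectation.

We claim that halving the number of members of the partition adds at most $s$ to the sum. Let the current partition have weights $w_1\le\dots\le w_k$. Since $S$ meets at most $s$ members, $\sum_jw_j\le s$. The next $\lfloor k/2\rfloor$ merges remove at most $k$ sets, each a lightest one present. Just before the $j$-th removal, one of the members with weights $w_1,\dots,w_j$ is still present, so the $j$-th set removed has weight at most $w_j$. By \eqref{sub}, the nodes created by these merges have total weight at most $\sum_jw_j\le s$, and $\lceil k/2\rceil$ members remain.

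After $\lceil\log(n/s)\rceil$ such halvings at most $s$ members remain. The remaining merges create at most $s-1$ nodes, each of weight at most $1$.
\end{proof}

\begin{remark}
In \cite{AWZ08} reconstruction is charged as one extra sample for each value. Algorithm \ref{alg3} does not need these samples, but for $s\ge2$ the total stays below $s\log n+2s$ even if they are added. For $s=1$ and $x\ne0$, the sample $y_\Omega$ is the value, and the other samples are exactly those of Algorithm \ref{alg1}.
\end{remark}

The case $s=1$ also repairs the statement about one component, for every sparsity. Assume $X\ne0$ almost surely and put $J=\min S$. Let $d_i$ be the level of $\{i\}$ in the Huffman tree for the weights $\Pr(J\in\Lambda)$. We put this tree in the canonical form of \cite{SK64}. Since $\sum_i2^{-d_i}=1$, intervals of lengths $2^{-d_i}$, placed longest first, tile $[0,1)$. Each starts at a multiple of its length. They are therefore the leaves of a bisection tree, in which the levels are again $d_i$ and do not decrease from left to right.

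\begin{corollary}\label{one}
On this tree, with $\Lambda_1$ always the left child, Algorithm \ref{alg1} locates a nonzero component with an expected number of samples at most $\lceil\log n\rceil<\log n+1$.
\end{corollary}

\begin{proof}
The search ends at the leftmost leaf in $S$, so it takes at most $d_J$ samples. Theorem \ref{all}, applied to the $1$-sparse vector $\chi_{\{J\}}$ and its Huffman tree, gives $\mathbb{E}\,d_J=\sum_{\Lambda\ \mathrm{internal}}\Pr(J\in\Lambda)\le\lceil\log n\rceil$.
\end{proof}

\section{Examples}\label{ES}
We now show that the original algorithms do not satisfy the bounds in expectation. In both examples every nonzero component equals $1$, so there is no cancellation. We use the identity
\begin{equation}\label{rule}
\ell_A-\ell_B=(q_A+q_B-1)\log(|A|/|B|).
\end{equation}
It shows that, of two children of different sizes, the larger is sampled if $q_A+q_B<1$ and the smaller if $q_A+q_B>1$.

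\subsection{One component}

\begin{example}\label{ex1}
For each $j\in[n-1]$ let $S=\{j,\dots,n-1\}$ with probability $1/(2n)$, and otherwise let $S=\{n\}$. For nonempty $\Lambda\subset[n-1]$ we have
\[
q_\Lambda=\frac{\max\Lambda}{2n}<\frac12<q_{\{n\}}.
\]
Hence the internal nodes of the Huffman tree are the sets $[k]$, $2\le k\le n$, with children $[k-1]$ and $\{k\}$. By \eqref{rule}, the child $[k-1]$ is sampled for $3\le k\le n-1$.

If $S=\{j,\dots,n-1\}$, Algorithm \ref{alg1} moves from the root to $[n-1]$, whichever child is sampled there, and it takes a sample at each of $[n],[n-1],\dots,[j+1]$. Its expected number of samples is therefore at least
\[
\sum_{j=1}^{n-1}\frac{n-j}{2n}=\frac{n-1}{4}.
\]
For $n=32$ this is $7.75$, while $\log n+1=6$.
\end{example}

\subsection{All components}

\begin{example}\label{ex2}
Put $N=2^{20}$, $r=2^{16}$, $m=2^{10}$ and $\epsilon=2^{-33}$. Let $\Omega$ be the disjoint union of $D=[N]$, a set $C$ of size $m$ and a set $I$ of size $2r$, and take $s=n<2^{21}$. The support has one of two types.
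\begin{enumerate}
\item With probability $1/4$, $S=K\cup C$, where $K$ is a uniformly random $r$-element subset of $I$.
\item With probability $3/4$, $S=I\cup C'\cup\{j\in D:j\ge U\}$. Here $U$ is uniform on $[2N]$, each element of $C$ is put in $C'$ with probability $\epsilon$, and all these choices are independent.
\end{enumerate}
We follow Algorithm \ref{alg2} on a signal of type (1). Write $\pi$ for the probability of type (1) conditional on $\omega\subset S$.

\emph{The set $K$ is found first.} Suppose $\omega\subsetneq K$. Then $\pi\le1/4$, so each element of $I\setminus\omega$ has weight at least $3/4$, whereas
\[
\tfrac12\le q^\omega_{C\cup D}\le\pi+(1-\pi)\bigl(\tfrac12+m\epsilon\bigr)<\tfrac34.
\]
Thus $C\cup D$ becomes a node before any element of $I\setminus\omega$ is merged. At each node above it, the weights of the children sum to more than $1$. The child contained in $I$ is the smaller one, so by \eqref{rule} it is sampled. These children partition $I\setminus\omega$, and hence the search ends in $K\setminus\omega$.

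\emph{Each element of $C$ then costs at least $N$ samples.} Suppose $K\subset\omega\subsetneq K\cup C$. Comparing the two types gives
\[
\pi\le\binom{2r}{r}^{-1}\epsilon^{-m}\le2^{33m-r}<2^{-23}.
\]
Put $g=(1-\pi)/(2N)>2^{-22}$. Each $j\in D$ has weight $jg$, each element of $I\setminus K$ has weight $2Ng$, and $q^\omega_{C\setminus\omega}\le\pi+m\epsilon<g$. Also $q^\omega_{[j]}=jg$, so $(C\setminus\omega)\cup[j]$ has weight less than $(j+1)g$. Consequently $C\setminus\omega$ is formed first and is then merged with $\{1\},\dots,\{N\}$ in turn. The search must end in $C\setminus\omega$, at level at least $N$.

The expected number of samples of Algorithm \ref{alg2} is therefore at least $mN/4=2^{28}$, while $s\log n+2s<23\cdot2^{21}<2^{26}$.
\end{example}

\begin{remark}
Neither example needs $s$ to be close to $n$. Additional coordinates that always vanish are merged first, and then join a lightest leaf without changing its weight. Both lower bounds persist. In Example \ref{ex2}, for instance, one may take $s=2^{21}$ and $n=2^{100}$.
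\end{remark}

\section{Conclusion}
The inequality behind the main theorem of \cite{AWZ08} follows from a single invariant: the excess of $L_\Lambda$ over $\log|\Lambda|$ is at most the least weight in the current partition. That inequality does not control the true expected cost of the original algorithms. The announced total cost $s\log n+2s$ is nevertheless achieved by the original tree and sampling vectors in one pass, because each halving of the partition accounts for at most $s$ expected samples.

\end{document}
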